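# RANDOMIZED FACET IDENTIFICATION WITH O(n log nT) OPTIMIZATIONS: INTEGER PROGRAMS WITH NORMALS AND EDGES OF HEIGHT T AND ARBITRARY BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Padberg and Rao proved that a bounded integer program is polynomially solvable if and only if its facet-identification problem is. We sharpen the reduction of facet identification to optimization. Suppose a number $T$ is known such that the polytope has an integer constraint matrix and integer edge directions with entries at most $T$ in absolute value. We give a randomized algorithm which never errs and which identifies a violated facet with an expected number of $O(n\log nT)$ optimizations and $\mathrm{poly}(n,\log T)$ further arithmetic operations. Neither bound depends on the upper bounds of the variables, on the right-hand sides, or on the point to be cut off. At least $n$ optimizations are necessary. The same bounds hold for finding the facet through which a ray starting in the polytope leaves it. For b-matching one can take $T=2$. For submodular polyhedra we obtain a randomized strongly polynomial line search with $O(n^2\log n)$ expected function evaluations.

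## RESUME.

Supposons connue une borne $T$ sur les coefficients entiers de la matrice des contraintes et des directions d'arêtes d'un polytope. Nous donnons un algorithme probabiliste, toujours correct, qui identifie une facette violée avec $O(n\log nT)$ optimisations en moyenne, quels que soient les seconds membres et le point à séparer.

## 0. INTRODUCTION.

In this paper we ask how often an integer program must be solved in order to find one violated facet. Let $n\ge2$, let $X$ be a nonempty set of integer vectors in $[0,\Delta]^n$, $\Delta\ge 1$, and consider

$$\text{(P1)}\qquad \max\{px \mid x\in X\}.$$

Let $P$ be the convex hull of $X$ and $r$ its dimension. Following [21], a valid inequality is *facet-defining* if it is tight on a face of dimension at least $r-1$. The equations of $P$ are thus included.

**Facet Identification Problem :** Given a rational vector $y$, either conclude that $y\in P$ or find a facet-defining inequality which $y$ violates.

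Theorem 3.6 of Padberg and Rao [21] states that this problem is polynomially solvable exactly when (P1) is; see also [13], [18]. The number of optimizations in their reduction is a polynomial in $n$, $\log(\Delta+1)$ and the encoding length of $y$. We lower this number, and we do so for a more demanding problem.

**Line-Search Problem :** Given rational vectors $o\in P$ and $d\ne0$, find $\lambda^*=\max\{\lambda\mid o+\lambda d\in P\}$ and a facet-defining inequality $\pi x\le\beta$ which is tight at $o+\lambda^*d$ and has $\pi d>0$.

We assume that an integer $T\ge 1$ with the following property is known.

**(H)** $P=\{x\mid Ax\le b\}$ for an integer matrix $A$ with entries in $[-T,T]$, and every edge of $P$ is parallel to an integer vector with entries in $[-T,T]$.

The system $(A,b)$ and the edges are unknown to the algorithm, $b$ is unrestricted, and $P$ need not be full-dimensional. Our main result, Theorem 3.3, is that *under (H) both problems are solved by an error-free randomized algorithm with an expected number of $O(n\log nT)$ optimizations and $\mathrm{poly}(n,\log T)$ further operations.*

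By Theorem 1.6 of [21], every bounded integer program satisfies (H) with $T=n^{n/2}\Delta^n$, so the result always applies. The gain comes when $T$ is small and $\Delta$ is large. Totally unimodular systems, polymatroids and b-matchings have $T\le2$ however large $\Delta$ is. We leave the opposite reduction, Theorem 2.3 of [21], as it stands.

Cutting-plane methods such as [19] solve approximate versions of these problems with nearly linearly many optimizations, but the accuracy needed for an exact answer grows with the data. Dependence on the data was first removed by basis reduction [11], [14]. The best call bounds of this type known to us are those of Jiang [17]. He finds an integer minimizer of a convex function in a box of radius $T$ with $O(n(n\log\log n/\log n+\log T))$ oracle calls in polynomial time, or with $O(n\log nT)$ calls in exponential time. We search for an integer row of $A$, and under (H) we reach the second bound in polynomial time. The exact method of Dadush, Végh and Zambelli [5] avoids basis reduction and makes $O(n^2\log(n/\delta))$ separation calls, where $\delta$ is a condition number of the whole system.

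The closest result in a special case is due to Ene and Nguyen [10]. They minimize a submodular function, and hence test membership in a submodular polyhedron, in strongly polynomial time with $O(n^2\log n)$ evaluations. This is the cost of $O(n\log n)$ greedy optimizations. Their additional running time is much smaller than ours. Our theorem gives this number of optimizations for every polytope with polynomially bounded $T$, and it covers the line search as well.

As in [14], [17], we keep a convex set containing the unknown row and lower its dimension whenever an integer vector is almost constant on it. Here that vector is an edge of $P$, and it is found with $O(\log nT)$ optimizations.

In Section 1 we show how to cross the edges of $P$ one at a time. The randomly shifted path used there is taken from [3], [4]. The counting argument is a two-parameter form of Ta-Shma's proof [23] of the isolation lemma [20]. In Section 2 we compute $\lambda^*$, using approximate centres of gravity as in [2]. In Section 3 we tilt the resulting inequality into a facet, in the spirit of [21] and [1], and prove the main theorem. Section 4 treats b-matchings and submodular polyhedra.

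## 1. EDGES OF BOUNDED INTEGER PROGRAMS.

From now on $P$ is any nonempty rational polytope satisfying (H). A *call* is one maximization over $P$. We write $h(\pi)=\max\{\pi x\mid x\in P\}$ and denote by $F(\pi)$ the optimal face, which $\pi$ is said to *expose*. The Euclidean norm is $\|\cdot\|$, and $\operatorname{lin}F$ is the linear space parallel to a face $F$.

We say that $\omega$ *refines* $\pi$ if $\omega e$ has the sign of $\pi e$ for all integer $e\in[-T,T]^n$ with $\pi e\ne0$. A vertex is optimal exactly when no edge leaving it improves the objective. Hence refinement implies $F(\omega)\subseteq F(\pi)$.

If $\pi$ has common denominator $q$ and $0<\vartheta\le1/(4Tq)$, then

$$\pi^\sharp=\pi+(\vartheta,\vartheta^2,\dots,\vartheta^n)\tag{1.1}$$

refines $\pi$ and is orthogonal to no edge. Its unique optimum is the lexicographically largest vertex of $F(\pi)$. We denote this vertex by $x(\pi)$. It costs one call.

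**Remark 1.1. :** (Arithmetic) We count arithmetic operations and comparisons. A rational number or vector is *small* if its encoding length is polynomial in $n$ and $\log T$. Each of the following takes $\mathrm{poly}(n,\log T)$ operations.

(a) Any rational objective can be replaced by a small integer one having the same sign on all integer vectors in $[-T,T]^n$, and hence the same optimal face [11].

(b) A linear program with a constraint matrix of small encoding length can be solved, whatever its objective [24].

(c) A number in $[-1,1]$ can be rounded to a small number of binary places by bisection. A fraction whose reduced form is small can be reduced by bisection and continued fractions.

**Proposition 1.2. :** Every nonempty face $G$ of $P$ is exposed by an integer vector with entries at most $nT$ in absolute value.

**Proof :** Take a maximal linearly independent set of the rows of $A$ that are tight on $G$. The corresponding equations define the affine hull of $G$, so the sum of these rows exposes $G$. ∎

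Put $\tau=nT$. Fix a nonempty face $F$ and let $V=(\operatorname{lin}F)^\perp$. In this section $\bar x$ is the orthogonal projection of $x$ on $V$, and $Q$ is the projection of $P$.

Every edge of $Q$ is parallel to the projection of an edge of $P$. For each vertex $v$ of $Q$ and each edge at $v$ we can therefore choose one integer vector $e\in[-T,T]^n$ such that $\bar e$ points from $v$ along that edge. Let $E(v)$ be the set of these vectors, and call $\sigma_e(\omega)=-\omega e$ the *slack* of $e$. The vertex $v$ is optimal for $\omega\in V$ if and only if all its slacks are nonnegative.

Call $v$ *regular* if $v$ and every edge at $v$ are exposed by integer vectors of $V$ with entries in $[-\tau,\tau]$. The image of $F$ is a regular vertex, because the vectors of Proposition 1.2 for faces containing $F$ lie in $V$. If $F$ is a vertex, then $V=\mathbb R^n$, $Q=P$, and all vertices are regular.

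We are interested in pairs $\omega,\omega'\in V$ with the following property.

**(∗)** If a regular vertex $v$ is optimal for $\omega$ and is not the unique optimum for $\omega'$, then some point of the segment $[\omega,\omega']$ exposes an edge $[v,v']$ of $Q$, and this edge contains every optimum for $\omega'$.

**Lemma 1.3. :** Let $J$ be a positive integer, $M=24n\tau^6J$, and let $z$ be uniform in $\{1,\dots,M\}^n$. Fix $p\in V$ and put $\omega=p+\bar z$. With probability at least $1-3/J^2$, property (∗) holds for all $\omega'\in V$ with $\|\omega'-\omega\|\le\sqrt n$. The same is true with $-z$ in place of $z$.

**Proof :** Fix an exposing vector as above for each regular vertex and for each edge at such a vertex. Put $\gamma=3\tau^3$ and $\Gamma=6\tau^5$. Call $z$ *bad* if some regular vertex $v$ is optimal for $\omega$ and two different vectors $e,e'\in E(v)$ have slack at most $\gamma$.

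We first count the bad vectors. For each of them fix $v,e,e'$. Let $\nu$ expose $v$ and let $\nu'$ expose the edge belonging to $e$. By integrality,

$$1\le\sigma_f(\nu)\le\tau^2\quad(f\in E(v)),\qquad \sigma_e(\nu')=0,\qquad 1\le\sigma_f(\nu')\le\tau^2\quad(f\ne e).$$

For $\alpha,\beta\in\{\Gamma,2\Gamma,\dots,J\Gamma\}$ map $(z,\alpha,\beta)$ to the integer vector $z+\alpha\nu+\beta\nu'$. We claim that this map is injective.

The image determines $\hat\omega=\omega+\alpha\nu+\beta\nu'$, whose unique optimum is $v$. The ratio $\sigma_f(\hat\omega)/\sigma_f(\nu)$ lies in $[\alpha,\alpha+\gamma]$ for $f=e$. For $f\ne e$ it is at least $\alpha+\beta/\tau^2>\alpha+\gamma$. This determines $e$, and since $\Gamma>\gamma$ it determines $\alpha$. Because of $e'$,

$$\min_{f\ne e}\ \sigma_f(\hat\omega-\alpha\nu)/\sigma_f(\nu')\in[\beta,\beta+\gamma].$$

This determines $\beta$, and hence $z$.

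The images lie in a cube with $M+4J\Gamma\tau=(1+1/n)M$ integer points on a side. There are therefore at most $3M^n/J^2$ bad vectors.

Now suppose $z$ is not bad, and let $v$ be as in (∗). Along $[\omega,\omega']$ every slack varies by at most $\tau$. Some $e\in E(v)$ has $\sigma_e(\omega')\le0$, so $\sigma_e(\omega)\le\tau\le\gamma$. All other $f\in E(v)$ then have $\sigma_f(\omega)>\gamma$.

Choose $\omega''\in[\omega,\omega']$ with $\sigma_e(\omega'')=0$. The other slacks at $\omega''$ exceed $2\tau^3$, so $\omega''$ exposes the edge $[v,v']$ belonging to $e$. Let $\nu'$ be the fixed exposing vector of this edge. The edge is still optimal for $\omega''-2\tau\nu'$. Hence each $f\in E(v')$ which does not lead back to $v$ satisfies $\sigma_f(\omega'')\ge2\tau\sigma_f(\nu')\ge2\tau$, and so $\sigma_f(\omega')>0$. The vector leading back to $v$ has nonnegative slack at $\omega'$. Thus the optimal face for $\omega'$ is $v'$ or $[v,v']$.

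The last assertion holds because $-z$ is distributed as a fixed translate of $z$. ∎

**Lemma 1.4. :** Let $\pi',\pi''\in V$ and $\rho>0$ be rational, of total encoding length $B$, with $\|\pi'-\pi''\|\le\rho$. Let $0<\varepsilon<1$. There is a random sequence

$$\omega_i=p_i+s_i\bar z\quad(i=0,\dots,m),\qquad m\le(nTB/\varepsilon)^{O(1)},$$

where $p_i\in[\pi',\pi'']$ and $s_i>0$ do not depend on $z$, such that

(i) $\omega_0$ refines $\pi'$ and $\omega_m$ refines $\pi''$;

(ii) $\|\omega_i-\pi'\|\le2\sqrt n\rho$ for all $i$;

(iii) with probability at least $1-\varepsilon$, every pair $\omega_i,\omega_{i+1}$ has property (∗).

The same holds for the sequence $p_i-s_i\bar z$. Any one term can be computed in time polynomial in $n$, $\log T$, $B$ and $\log(1/\varepsilon)$.

**Proof :** Let $q$ be the least common denominator of $\pi'$ and $\pi''$, and let $k$ be the least positive integer with $2^k>nT\rho q$. Take $M$ and $z$ as in Lemma 1.3, with $J=\lceil72(2k+1)n\tau^6/\varepsilon\rceil$.

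The sequence has three parts. In the first, $p=\pi'$ and $s$ rises from $2^{-k}\rho/M$ to $\rho/M$, each doubling being divided into $M$ equal steps. In the second, $s=\rho/M$ and $p$ moves to $\pi''$ in $M$ equal steps. In the third, $p=\pi''$ and $s$ runs through the values of the first part in reverse. Thus $m=(2k+1)M$.

Since $\|\bar z\|\le\sqrt nM$, assertion (ii) holds. For integer $e\in[-T,T]^n$ we have $|s_0\bar ze|\le2^{-k}\rho nT<1/q$, and $s_m=s_0$, which gives (i). Every step satisfies $\|\omega_{i+1}-\omega_i\|\le\sqrt n\,s_i$, so Lemma 1.3 applies to $\omega_i/s_i$ and $\omega_{i+1}/s_i$. The total probability of failure is at most $3m/J^2\le\varepsilon$. ∎

The sequence is never listed. We only perform bisection on its index.

## 2. SOLUTION OF THE LINE-SEARCH PROBLEM.

Translate $P$ so that $o=0$. Then $h\ge0$. For $\pi d>0$ put

$$\lambda(\pi)=h(\pi)/\pi d,$$

so that $\lambda(\pi)\ge\lambda^*$. Some row $a$ of $A$ has $ad>0$ and $\lambda(a)=\lambda^*$. We fix such a row for the analysis. It satisfies

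$$ag\le0\qquad\text{for } g=-d\ \text{ and for } g=x-\lambda d,\quad x\in P,\ \lambda\ge\lambda^*.\tag{2.1}$$

In this section we find some $\pi$ with $\lambda(\pi)=\lambda^*$. With an absolute constant $C$ to be fixed below, define

$$\ell=C\lceil\log_2nT\rceil,\qquad\eta=2^{-\ell},\qquad\varepsilon=1/(12\ell).$$

We maintain a subspace $L$ and an explicit polytope $K$ with

$$a\in K,\qquad L\cap[-\eta/4,\eta/4]^n\subseteq K\subseteq L\cap[-T,T]^n.\tag{2.2}$$

Here $\bar g$ is the orthogonal projection of $g$ on $L$. Put $\|g\|_L=\sum_j|\bar g_j|$, and let $u(g)$ be the projection on $L$ of the sign vector of $\bar g$. Then

$$u(g)g=\|g\|_L,\qquad|u(g)v|\le\|v\|_L\ \text{ for all }v,\qquad\|u(g)\|\le\sqrt n.\tag{2.3}$$

Let $w(g)=\max_{\pi\in K}\pi g-\min_{\pi\in K}\pi g$. Volumes are measured in $L$.

**Proposition 2.1. :** In time polynomial in $1/\varepsilon$ and the encoding length of $K$, one can generate independent rational points $c,\xi\in K$ with these properties.

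(i) With probability at least $1-\varepsilon$, for every $g$ with $w(g)>0$, the half-space $\pi g\le cg+w(g)/(20n)$ contains at most $3/4$ of the volume of $K$.

(ii) For every fixed $g$, with probability at least $1-\varepsilon$ we have $|\xi g|\ge\varepsilon w(g)/(8n)$.

**Proof :** Random-walk sampling [6], [2] produces, in time polynomial in $1/\varepsilon'$ and the encoding length, a rational point of $K$ which with probability at least $1-\varepsilon'$ differs from a uniform point $U$ by an element of $\varepsilon'(K-K)$.

If $w(g)>0$, the density of $Ug$ is at most $n/w(g)$. Indeed, $K$ contains the two cones joining any section $\pi g=\text{const}$ to a maximizer and a minimizer of $\pi g$. With $\varepsilon'\le\varepsilon/(8n)$ this gives (ii).

Let $\mu$ and $\Sigma$ be the mean and covariance of $U$ in $L$. The error $\zeta$ of the average of $t$ uniform points satisfies $\mathbb E\,\zeta\Sigma^{-1}\zeta\le n/t$, and $|\zeta g|\le(\zeta\Sigma^{-1}\zeta)^{1/2}w(g)$ for all $g$. By Markov's inequality, the average $c$ of $\mathrm{poly}(n/\varepsilon)$ sufficiently accurate samples has $|(c-\mu)g|\le w(g)/(20n)$ for all $g$, with probability at least $1-\varepsilon$.

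By Grünbaum's theorem [15], a half-space whose boundary passes through $\mu$ contains less than $0.64$ of the volume. By the density bound, shifting it by $w(g)/(10n)$ adds at most $0.1$. This proves (i). ∎

Given $c$, define

$$N(g)=\eta\|g\|_L+|cg|.$$

Both $N$ and $w$ are seminorms vanishing exactly on $L^\perp$. Call $g$ *useful* if

$$\eta\|g\|_L-cg\le w(g)/(20n).\tag{2.4}$$

If $g$ is not useful, then

$$\bar g\ne0,\qquad cg<\eta\|g\|_L,\qquad w(g)\le20nN(g).\tag{2.5}$$

The algorithm ALG(T) is as follows.

**Step 0 :** (Initialization) Set $L=\mathbb R^n$ and $K=[-T,T]^n$.

**Step 1 :** (Centre) If $18n\ell$ iterations have been made since Step 0, return to Step 0. Otherwise generate $c$ and $\xi$. If $-d$ is useful, go to Step 6 with $g=-d$.

**Step 2 :** (Central probe) Set $\pi_0=c+4\eta u(d)$, $x_0=x(\pi_0)$, $y_0=\lambda(\pi_0)d$ and $g_0=x_0-y_0$. If $g_0$ is useful, go to Step 6 with $g=g_0$ and $\pi^*=\pi_0$.

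**Step 3 :** (Opposite probe) Set $\pi_1=c-8\eta\,(u(g_0)+2u(d))$ and $x_1=x(\pi_1)$. If $N(x_1-x_0)\le\eta\|g_0\|_L/24$, go to Step 6 with $g=x_1-\lambda(\pi_1)d$ and $\pi^*=\pi_1$.

**Step 4 :** (Random probe) Of the two vectors $\pi_0\pm\xi/(100n)$, let $\pi_2$ be one for which $H=h(\pi_2)-\pi_2y_0$ is larger. Set $g_2=x(\pi_2)-y_0$. If $g_2$ is useful, go to Step 6 with $g=g_2$ and $\pi^*=\pi_0$.

**Step 5 :** (Edge identification) Set $\pi_3=c+7\eta u(g_2)$ and $x_3=x(\pi_3)$. Choose $j\in\{1,3\}$ maximizing $D=N(x_j-x_0)$. Take the sequence of Lemma 1.4 from $\pi_0^\sharp$ to $\pi_j^\sharp$, with $V=\mathbb R^n$, $\rho=30n\eta$, and $\vartheta\le\eta/2$ in (1.1).

Bisect the index interval $[0,m]$, always keeping a half $[i,i']$ with the larger value of $N(x(\omega_i)-x(\omega_{i'}))$, until $i'=i+1$. If $x(\omega_i)-x(\omega_{i+1})$ is a multiple of a primitive integer vector $e\in[-T,T]^n$ with $w(e)<1$, intersect $L$ and $K$ with $e^\perp$. In either case go to Step 1.

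**Step 6 :** (Termination or cut) If $\bar g=0$, stop and return $\pi^*$. Otherwise round $\bar g/\|g\|_L$ to a vector $\tilde g$ with $O(\ell)$ binary places and $\ell_1$-error at most $\eta/(4T)$. Add the constraint $\pi\tilde g\le\eta/2$ to $K$ and go to Step 1.

The limit in Step 1 ensures that $L$, $K$, $c$, $\xi$ and the probes have encoding length bounded by a fixed polynomial in $n$ and $\ell$. Hence $m\le(nT\ell)^{C_0}$ with $C_0$ independent of $C$. We can therefore fix an integer $C\ge5$ so large that always

$$2\cdot10^9\,n^4Tm\,\eta\le\varepsilon.\tag{2.6}$$

In particular $m\le2^\ell$, and a bisection costs at most $\ell$ calls.

**Lemma 2.2. :** The values $\lambda(\pi_0)$ and $\lambda(\pi_1)$ are defined whenever they are used, and every $g$ reaching Step 6 is useful. Moreover (2.2) is preserved, and the vector returned satisfies $\lambda(\pi^*)=\lambda^*$.

**Proof :** In Step 2 the vector $-d$ is not useful, so $\pi_0d=cd+4\eta\|d\|_L>0$ by (2.5).

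We have $\pi_0g_0=0$, that is, $cg_0=-4\eta u(d)g_0$. If Step 3 is reached, (2.3) and (2.5) therefore give

$$u(d)g_0>-\|g_0\|_L/4,\qquad N(g_0)\le5\eta\|g_0\|_L.\tag{2.7}$$

Thus $u=u(g_0)+2u(d)$ satisfies $ug_0\ge\|g_0\|_L/2$, $ud\ge\|d\|_L$ and $|uv|\le3\|v\|_L$ for all $v$. It follows that $\pi_1g_0<-3\eta\|g_0\|_L$ and $|\pi_1v|\le24N(v)$.

Suppose the test of Step 3 succeeds. Then $\pi_1(x_1-y_0)<0$, so

$$0\le h(\pi_1)<\lambda(\pi_0)\,\pi_1d.$$

Hence $\pi_1d>0$, and $\kappa=\lambda(\pi_0)-\lambda(\pi_1)$ is positive. The vector $g=g_0+(x_1-x_0)+\kappa d$ is orthogonal to $\pi_1$. Using $\|x_1-x_0\|_L\le\|g_0\|_L/24$ we get

$$cg=8\eta\,ug\ge3\eta\|g_0\|_L+8\eta\kappa\|d\|_L\ge\eta\|g\|_L.$$

So $g$ is useful. In the other steps usefulness is tested directly.

In Step 6, for $\pi\in K$ the numbers $\pi\tilde g$ and $\pi g/\|g\|_L$ differ by at most $\eta/4$. By (2.1) the cut keeps $a$. It also keeps the inner set in (2.2), since $\sum_j|\tilde g_j|\le2$. In Step 5 both $0$ and $a$ lie in $K$, so $|ae|\le w(e)<1$. As $ae$ is an integer, $ae=0$. Thus (2.2) is preserved.

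Finally, $\bar d\ne0$ because $a\in L$ and $ad>0$. At termination, therefore, $g=x-\lambda(\pi^*)d$ for some $x\in P$, and $ag=0$. Then $\lambda(\pi^*)\,ad=ax\le\lambda^*ad$, so $\lambda(\pi^*)=\lambda^*$. ∎

**Lemma 2.3. :** Whatever the current $K$ and $c$, the probability that the iteration reaches Step 5 and fails to lower the dimension of $L$ is at most $2\varepsilon$.

**Proof :** We may assume that Step 2 is reached. Then $\pi_0$ and $y_0$ do not depend on $\xi$. Put $\theta=\varepsilon/(800n^2)$. Among the vectors $g=x-y_0$, with $x$ a vertex of $P$, let $\hat g$ maximize $\theta w(g)-|\pi_0g|$.

Except with probability $2\varepsilon$, the inequality of Proposition 2.1(ii) holds for $\hat g$, and the sequence of Step 5, if it is drawn, has the property in Lemma 1.4(iii). We show that Step 5 then succeeds.

By the choice of $\pi_2$,

$$H\ge\pi_0\hat g+|\xi\hat g|/(100n)\ge\theta w(\hat g)-|\pi_0\hat g|.$$

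Since $|\pi_0g|\le4N(g)$, the choice of $\hat g$ yields

$$\theta\,w(x-y_0)\le H+4N(x-y_0)\qquad\text{for every vertex }x.\tag{2.8}$$

Next we bound $H$ in terms of $D$. We have $H\ge0$ because $\pi_0g_0=0$. As $g_2$ is not useful and $0,\xi\in K$, we have $|\xi g_2|/(100n)\le N(g_2)/5$. Hence

$$0\le H=\pi_2g_2\le cg_2+4\eta\|g_2\|_L+N(g_2)/5.$$

Together with $cg_2<\eta\|g_2\|_L$ this gives $|cg_2|\le6\eta\|g_2\|_L$ and $H\le7\eta\|g_2\|_L$. Since $x_3$ is optimal for $\pi_3$,

$$7N(x_3-y_0)\ge\pi_3(x_3-y_0)\ge\pi_3g_2\ge\eta\|g_2\|_L\ge H/7.$$

The test of Step 3 has failed, so $D>\eta\|g_0\|_L/24>0$. By (2.7), $N(g_0)\le120D$. Consequently

$$N(x_i-y_0)\le121D\quad(i=0,1,3),\qquad H\le6000D.\tag{2.9}$$

By (2.3), the distances of $\pi_0,\pi_1,\pi_3$ from $c$ are at most $4\sqrt n\eta$, $24\sqrt n\eta$ and $7\sqrt n\eta$. The perturbation (1.1) moves each by at most $\eta$. So the value of $\rho$ in Step 5 is admissible, and all $\omega_i$ lie within $65n^{3/2}\eta$ of $c$. By Lemma 1.4(i), $x(\omega_0)=x_0$ and $x(\omega_m)=x_j$.

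After $k$ bisection steps, let $D_k$ be the $N$-distance between the two end vertices, and let $S_k$ be the larger of their $N$-distances from $y_0$. Then $D_{k+1}\ge D_k/2$. One end is retained, so $S_{k+1}\le S_k+D_{k+1}$. By (2.9) and induction, $S_k/D_k+1\le122\cdot2^k$.

At the end $2^k\le2m$. The final difference $v=x(\omega_i)-x(\omega_{i+1})$ thus satisfies $D\le2mN(v)$ and $S_k\le244mN(v)$. In particular $v\notin L^\perp$. By (2.8) and (2.9),

$$\theta\,w(v)\le2H+8S_k\le26000\,m\,N(v).\tag{2.10}$$

By (∗), the two final vertices span an edge of $P$. So $v$ is a multiple of a primitive integer vector $e\in[-T,T]^n$, and (2.10) holds for $e$ by homogeneity. Some point of $[\omega_i,\omega_{i+1}]$ is orthogonal to $e$, whence $|ce|\le65n^2T\eta$. Also $\|e\|_L\le nT$, so $N(e)\le66n^2T\eta$. Now (2.6) gives

$$w(e)\le26000\cdot66\cdot800\;n^4Tm\eta/\varepsilon<1.$$

Step 5 therefore accepts $e$, and the dimension drops. ∎

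**Theorem 2.4. :** Under (H), with $0\in P$, ALG(T) returns a small vector $\pi^*$ with $\pi^*d>0$ and $\lambda(\pi^*)=\lambda^*$. It uses an expected number of $O(n\log nT)$ calls and $\mathrm{poly}(n,\log T)$ further operations.

**Proof :** Correctness is Lemma 2.2. Call an iteration *lucky* if $c$ has the property in Proposition 2.1(i) and the failure described in Lemma 2.3 does not occur. Given the past, an iteration is unlucky with probability at most $3\varepsilon=1/(4\ell)$.

Consider one run, beginning at Step 0. After a cut, $K$ lies in the half-space $\pi g\le\eta\|g\|_L$. By (2.4), a lucky cut multiplies the volume by at most $3/4$. No cut increases the volume.

The set $K$ always contains the ball of radius $\eta/4$ about $0$ in $L$. It therefore contains two cones of height $\eta/4$ over $K\cap e^\perp$. A drop in dimension thus multiplies the volume by at most $2n/\eta$. There are at most $n-1$ drops, since $0\ne a\in L$.

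The volume starts at $(2T)^n$ and is never below $(\eta/2n)^n$. Hence the number of lucky cuts is at most

$$n\log_{4/3}(8n^2T/\eta^2)\le8n\ell,$$

and a run has at most $9n\ell$ lucky iterations.

The expected number of unlucky iterations in a run is at most $18n\ell/(4\ell)=9n/2$. A run which is restarted has at least $9n\ell$ of them, and by Markov's inequality this has probability at most $1/2$.

Each iteration makes at most five calls outside the bisection. Bisections occur only in unlucky iterations and in at most $n-1$ lucky ones. The expected number of calls in a run is therefore $O(n\ell)$, and the expected number of runs is at most two. The remaining work is polynomial by Remark 1.1, Lemma 1.4 and Proposition 2.1. ∎

## 3. SOLUTION OF THE FACET-IDENTIFICATION PROBLEM.

The face $F(\pi^*)$ contains $\lambda^*d$, but its dimension may be too low. We first recall a procedure from [9].

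**Lemma 3.1. :** For an integer vector $\pi$, the space $\operatorname{lin}F(\pi)$ can be found with $2n+1$ calls.

**Proof :** Keep affinely independent vertices $x_0,\dots,x_k$ of $F(\pi)$, and linearly independent vectors $u_1,\dots,u_j$ which are constant on $F(\pi)$. If $k+j<n$, compute a basis of the orthogonal complement of the vectors $x_i-x_0$. Pick a member $u$ outside the span of the $u_i$, scaled to $\ell_1$-norm one.

The vectors $\pi\pm u/(2T)$ refine $\pi$, so two calls maximize and minimize $u$ on $F(\pi)$. Either $u$ is constant there or we obtain a new vertex. In both cases $k+j$ increases. ∎

**Lemma 3.2. :** Given a small vector $\pi^*$ with $\pi^*d>0$, one can find a small integer vector $\pi$ with

$$\pi d>0,\qquad F(\pi)\supseteq F(\pi^*),\qquad\dim F(\pi)\ge r-1,\tag{3.1}$$

using an expected number of $O(n\log nT)$ calls and $\mathrm{poly}(n,\log T)$ further operations.

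**Proof :** Scale $\pi^*$ to an integer vector $\pi$. Compute $r$ and $\operatorname{lin}F(\pi)$ by Lemma 3.1, applied to $0$ and to $\pi$. While $F=F(\pi)$ has dimension at most $r-2$, perform the following round.

Define $V$ and $Q$ from $F$ as in Section 1, and let $v$ be the image of $F$. Then $\dim Q\ge2$. The regular vertex $v$ is the unique optimum for $\pi$, and it is not optimal for $-\pi$. Take the sequence of Lemma 1.4 from $\pi$ to $-\pi$, with $\rho=2\sum_j|\pi_j|$ and failure probability $1/(4n)$. Assume for the moment that (∗) holds along this sequence and along the sequence for $-z$.

The vertex $v$ is optimal for $\omega_0$ and not for $\omega_m$, and one call tests its optimality for any $\omega_i$. Bisection finds an index $i$ such that $v$ is optimal for $\omega_i$ but not for $\omega_{i+1}$. By (∗), $x(\omega_{i+1})$ projects to a neighbour $v'$ of $v$, and the unique point $\omega^+$ of $[\omega_i,\omega_{i+1}]$ orthogonal to $v'-v$ exposes the edge $[v,v']$.

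Repeating this with $-z$ gives a vector $\omega^-$ which also exposes an edge at $v$. The two vectors have the form

$$\omega^+=\alpha\pi+s\bar z,\qquad\omega^-=\alpha'\pi-s'\bar z,\qquad s,s'>0.$$

Hence $s'\omega^++s\omega^-=t\pi$ for some $t$. The vertex $v$ is optimal for this sum, so $t\ge0$. If $t=0$, then $v$ both maximizes and minimizes $\omega^+$. This is impossible, because $\omega^+$ exposes an edge and $\dim Q\ge2$.

Thus $t>0$, and one of $\omega^\pm$ has a positive product with $d$. Scale it to a primitive integer vector and take it as the new $\pi$. Its face contains $F$ and has one more dimension. Its linear space is obtained by adjoining the corresponding $v'-v$ to $\operatorname{lin}F$.

The new $\pi$ is a multiple of $(e\bar z)\pi-(e\pi)\bar z$ for an integer vector $e\in[-T,T]^n$. The projection on $V$ has a denominator at most $(nT^2)^n$, since $\operatorname{lin}F$ is spanned by edges. The logarithm of the largest entry of $\pi$ therefore grows by $O(n\log nT+\log M)$ in a round, where $M$ is polynomial in $n$, $T$ and the current encoding length. There are fewer than $n$ rounds. So $\pi$ stays small, and each round costs $O(\log nT)$ calls.

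With probability at least $1/2$, property (∗) holds in all rounds. We abandon an attempt if an instruction cannot be executed or if the bounds just derived are exceeded. At the end we verify (3.1) by Lemma 3.1; for the inclusion it suffices to test the vertices spanning $F(\pi^*)$ found at the start. The expected number of attempts is at most two. ∎

**Theorem 3.3. :** Let $P\subseteq\mathbb R^n$, $n\ge2$, be a nonempty rational polytope which satisfies (H) for a known $T$ and is given by a routine for linear optimization. There is a randomized algorithm, whose answer is always correct, for the line-search problem and for the facet-identification problem. It uses an expected number of

$$O(n\log nT)$$

calls and an expected number of $\mathrm{poly}(n,\log T)$ further arithmetic operations and comparisons. The objectives submitted to the routine and the normal returned have encoding length $\mathrm{poly}(n,\log T)$. All other numbers have length polynomial in $n$, $\log T$ and the encoding lengths of the input vectors and of the vertices of $P$.

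**Proof :** Theorem 2.4 gives $\lambda^*$ and a face containing $o+\lambda^*d$. Lemma 3.2 enlarges this face, and $\pi x\le h(\pi)$ solves the line-search problem.

For facet identification, let $o$ be any vertex. If $y=o$ we are done. Otherwise put $d=y-o$. Then $y\in P$ if and only if $\lambda^*\ge1$. If $\lambda^*<1$, the inequality found is violated at $y$ by $(1-\lambda^*)\pi d>0$.

The objectives can be taken small by Remark 1.1(a). Every number which is not small is obtained from small numbers, input vectors and vertices by a bounded number of matrix operations. Its length is therefore polynomial. ∎

In particular, consider a class of bounded integer programs with a known $T$ for which $\log T$ is polynomial in $n$. If (P1) is solvable in strongly polynomial time on this class, then both problems are solvable in expected strongly polynomial time, with $O(n\log nT)$ solutions of (P1) on average.

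**Remark 3.4. :** The number of calls is optimal up to the logarithmic factor. Let $P$ be the convex hull of the $n$ unit vectors and let $y$ be its barycentre. Suppose the routine returns vertices and never returns the $j$-th one. Its answers are then also correct for the convex hull of the other unit vectors, which does not contain $y$. All these polytopes have $T=1$. An algorithm which never errs must therefore make at least $n$ calls on $P$.

## 4. B-MATCHING AND SUBMODULAR POLYHEDRA.

A b-matching in a graph with $n$ edges is a nonnegative integer vector which respects given integer bounds on the edges and on the degrees of the nodes. The convex hull of the b-matchings is described by inequalities with left-hand coefficients $0,\pm1$; see [8] and Section 4 of [21]. The following standard argument supplies the other half of (H).

**Proposition 4.1. :** Every edge of a b-matching polytope is parallel to a vector with entries $0,\pm1,\pm2$.

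**Proof :** Let $x,x'$ be adjacent vertices. Take $|x'_j-x_j|$ copies of each edge $j$ of the graph, marked with the sign of $x'_j-x_j$. At each node, pair off as many positive copies with negative ones as possible. This splits the copies into alternating trails.

The signed incidence vector $e$ of any of these trails is nonzero. Moreover, $x+e$ and $x'-e$ lie between $x$ and $x'$ in every component and in every degree. Choose a shortest alternating trail with this property.

If it used an edge three times, two of the traversals would have the same direction. The part from the first of these up to, but excluding, the second would be a shorter closed alternating trail of even length. That trail changes no degree, so it has the same property, a contradiction. Hence $|e_j|\le2$ for all $j$.

The feasible points $x+e$ and $x'-e$ have the same midpoint as $x$ and $x'$. They therefore lie on the edge $[x,x']$, and $e$ is parallel to it. ∎

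Thus $T=2$, and Theorem 3.3 solves both problems with an expected number of $O(n\log n)$ weighted b-matching computations, whatever the capacities and degree bounds. For membership alone, the odd cut procedure of [22] is the more direct method.

Now let $f$ be a rational submodular function on the subsets of $I=\{1,\dots,n\}$ with $f(\emptyset)=0$, and let

$$P(f)=\{x\mid x(S)\le f(S)\ \text{ for all }S\subseteq I\}.$$

Goemans, Gupta and Jaillet [12] showed that a line search in $P(f)$ in an arbitrary direction takes $O(n^2)$ submodular minimizations. Combined with [10], this gives $O(n^4\log n)$ evaluations in strongly polynomial time. See [16] for a recent approach through duality.

**Theorem 4.2. :** Given a rational $o\in P(f)$ and a rational $d$ with a positive component, $\max\{\lambda\mid o+\lambda d\in P(f)\}$ can be computed without error in expected strongly polynomial time, with an expected number of $O(n^2\log n)$ evaluations of $f$.

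**Proof :** Subtracting $o(S)$ from $f(S)$, we may assume $o=0$. If $d_j>0$, the answer is at most $\lambda_0=f(\{j\})/d_j$. Let $R$ be the largest of $\lambda_0\max_i|d_i|$ and the numbers $f(I\setminus\{i\})-f(I)$.

Adding the constraints $x_i\ge-R$ does not change the answer. By submodularity the function $f(S)+R|S|$ is nondecreasing, and the resulting polytope is a translate of its polymatroid.

The greedy algorithm [7] optimizes over this polytope with $n$ evaluations. Its output depends only on the signs and the order of the objective coefficients. Every edge is therefore parallel to a unit vector or to a difference of two unit vectors. Hence (H) holds with $T=1$, and Theorem 3.3 applies. ∎
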